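\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,enumitem,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\NN}{\mathbb N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\conv}{conv}
\setlist{nosep}
\newcommand{\quantifierbox}[1]{\par\medskip\noindent\fbox{\begin{minipage}{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}\textbf{Quantifiers.} #1\end{minipage}}\par\medskip}

\title{Inverse knapsack with bounded slopes:\\ validity of linear tests is undecidable}
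\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A knapsack instance with two capacities determines two concave hulls of value against cardinality. Chaudhary and Khandelwal asked which pairs occur, and developed scalar and exchange tests for them. We restrict the slopes to the integers $1,\dots,B$, let the counts grow, and record a pair by its $2B$ slope multiplicities. For one absolute constant $B$, every recursively enumerable set of natural numbers is a coordinate projection of the realizable vectors in a rational affine subspace. It is therefore undecidable whether a system of linear equations in the optimal values of a knapsack instance has a solution, and whether a linear inequality holds for all realizable pairs under given linear hypotheses. No finite system of linear and congruence tests characterizes realizability, and exchange closure is not sufficient. The hypotheses in the undecidability theorem cannot be dropped: for every $B$ the closed convex hull of the realizable vectors is a polyhedron. We describe its recession cone by $O(B^2)$ explicit inequalities, which generate all linear inequalities valid up to a bounded error.
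\end{abstract}

\section{Introduction}\label{sec:intro}
What numerical laws connect the optima of one item set at two capacities $R<D$? Chaudhary and Khandelwal \cite{CK} pose this as an inverse problem for the two hulls of optimal value against cardinality. They derive scalar inequalities, each valid under a hypothesis on the hulls, and a stronger condition called exchange closure (EC). These tests decide every pair in several boxes of small integer slopes and small counts. The scalar tests fail just outside those boxes, and the authors ask for better ones and whether EC suffices. The natural goal is a complete list of the valid tests. We prove that no effective list of the valid linear tests exists, even when the slopes are bounded by a constant.

The dividing line is whether an inequality carries a hypothesis. Let $\cR_B\subseteq\NN^{2B}$ be the set of slope multiplicity vectors of realizable pairs with slopes in $\{1,\dots,B\}$. Inequalities without hypotheses see only the convex hull of $\cR_B$, which is simple. Inequalities with linear hypotheses see its affine sections, which encode arbitrary computations.

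\par\medskip
\noindent\textbf{Contributions.}\par\smallskip
\noindent\textbf{Rigidity.} For a class of targets called ladders, the two hulls force the exact item values in an attaining set at every vertex of the smaller problem (Theorem~\ref{thm:rigid}).
\par\smallskip
\noindent\textbf{A nonlinear threshold.} A pattern of ten value classes, with fixed slopes, makes realizability depend on a comparison of two ratios of multiplicities (Theorem~\ref{thm:stage}). In particular EC is not sufficient, which answers Question~7.2 of \cite{CK} (Corollary~\ref{cor:ec}).
\par\smallskip
\noindent\textbf{Universality.} Our main result is that, for an absolute constant $B_0$, every recursively enumerable subset of $\NN$ is a coordinate projection of an affine section of $\cR_{B_0}$ (Theorem~\ref{thm:universal}).
\par\smallskip
\noindent\textbf{Undecidability.} Validity of linear tests on $\cR_{B_0}$ is undecidable, and so is solvability of linear equations in knapsack optimal values (Corollaries~\ref{cor:tests}--\ref{cor:equations}).
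\par\smallskip
\noindent\textbf{Inequalities without hypotheses.} The closed convex hull of $\cR_B$ is a rational polyhedron with an explicit recession cone (Theorem~\ref{thm:hull}).
\par\medskip

\paragraph{A pricing interpretation.}
Charge a price $c$ for every selected item, and observe the best net value at each capacity for finitely many prices. If the observations determine both hulls, one can decide whether some instance produced them \cite[Theorem~6.3]{CK}. If only some linear combinations of the observations are reported, no algorithm can decide this.

\subsection{Relation to prior work}
The problem and EC are due to Chaudhary and Khandelwal \cite{CK}. They characterize pairs with larger terminal count at most two, place realizability of an explicitly listed pair in $\Sigma_2^p$, and solve it in polynomial time for fixed terminal counts. Their second paper \cite{CK2} estimates how large a common first slope must be prepended to make a dominant pair realizable. It also uses a long run of equal final slopes to constrain all realizations, as we do in Section~\ref{sec:ladder}. We study the regime opposite to fixed terminal counts: the slopes are bounded and the counts are not.

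Value functions with a varying right-hand side were described by Gilmore and Gomory \cite{GG} and by Blair and Jeroslow \cite{BJ}. Complexity results for inverse integer optimization \cite{BR} and for the design of weighted voting games \cite{DP} concern problems in which the number of variables is given. Here the number of items is among the unknowns.

The closest analogues of our main theorem lie outside optimization. Hatami and Norine \cite{HN} proved undecidability of linear inequalities in graph homomorphism densities. Li \cite{Li1,Li2} proved it for conditional information inequalities, and a recent preprint \cite{II} treats unconditional ones. As in \cite{HN,Li1}, our source of undecidability is Hilbert's tenth problem \cite{DPR,Mat}. The difficulty particular to knapsack is to obtain an exact product from one additive constraint with arbitrary unknown sizes.

Several standard tools enter the proofs. Our exclusions compare sums of fitting and nonfitting sets, as do the trades of threshold logic \cite{TZ} and \cite[Lemma~5.1]{CK}; the coefficients of our trades depend on the multiplicities. We also use a reduced-cost bound of the kind in \cite{DH}, Dantzig's greedy solution of the fractional problem \cite{Dan}, and Dickson's lemma \cite{Dic}.

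\paragraph{What is not claimed.}
Realizability of one fully specified pair remains decidable. Our constant $B_0$ is enormous, and we do not settle whether EC suffices at larger terminal count three. The polyhedrality theorem gives the recession cone explicitly, but gives no algorithm for the vertices.

\section{Setting and multiplicity vectors}\label{sec:setting}
We use the uncapped model of \cite{CK}, and $\NN$ includes $0$. An instance has finitely many items, with rational values $v_i\ge0$ and sizes $d_i>0$, and capacities $0\le R<D$. Sizes and capacities are rational; a common scaling makes them integers. Items larger than $D$ are discarded. For a set $X$ of items put
\[
 G(X)=\sum_{i\in X}v_i,\qquad d(X)=\sum_{i\in X}d_i,\qquad G_c(X)=G(X)-c|X|.
\]
We use $G$ and $G_c$ for multisets of values as well.

The index $w$ refers to capacity $D$ and $r$ to capacity $R$. For $\alpha\in\{w,r\}$, the hull $H_\alpha$ is the least concave majorant of the points $(|X|,G(X))$ with $X$ feasible, cut off at its first maximum. Its \emph{slopes} are the positive numbers $H_\alpha(n)-H_\alpha(n-1)$. A pair of hulls is \emph{realizable} if one instance produces both. The optimal net value at a price $c\ge0$ is
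\begin{equation}\label{eq:envelope}
 V^\alpha(c)=\max_{X\text{ feasible}}G_c(X)=\sum_{\text{slopes }s\text{ of }H_\alpha}(s-c)_+ ,
\end{equation}
with slopes counted by multiplicity \cite[Lemma~2.1]{CK2}. Thus $V^\alpha$ and $H_\alpha$ determine each other.

Every vertex of a hull is attained by a feasible set. A set attaining the vertex at which the run of slope $s$ ends is optimal at all prices between $s$ and the next smaller slope. In particular each of its items is worth at least $s$, since a cheaper item could be deleted with profit at price $s$.

For a pair with slopes in $\{1,\dots,B\}$, let $\mu^\alpha_s$ be the multiplicity of $s$ in $H_\alpha$. Let $\cR_B$ be the set of vectors $\mu=(\mu^w,\mu^r)\in\NN^{2B}$ of realizable pairs. The values $V^\alpha(c)$ at fixed prices are linear in $\mu$. So are the count and the value at the end of each run of slopes.

\begin{definition}[Linear test]
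A linear test is an implication whose hypothesis is a finite system of rational affine equations and inequalities in $\mu$, and whose conclusion is one such inequality. It is valid on $\cR_B$ if every $\mu\in\cR_B$ satisfies it.
\end{definition}

\paragraph{One capacity.}
Every vector in $\NN^B$ is the multiplicity vector of a single hull: use the slopes as item values and let all items fit. Validity of a linear test for one capacity is therefore an integer programming problem, and is decidable.

\section{Ladders and rigidity}\label{sec:ladder}
A hull prescribes only the count and total value of an attaining set. We first find targets that also prescribe its individual values.

\begin{definition}[Ladder]\label{def:ladder}
A ladder consists of integers $L\ge0$ and $A\ge1$, rationals $1=a_{-1}<a_0<\dots<a_L\le A$ and $c_0,\dots,c_L$, positive integers $n_0,\dots,n_L$, and integers $m_0>\dots>m_L>m_{L+1}=0$, subject to the following conditions for $0\le j\le L$.
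\begin{enumerate}[label=\textup{(L\arabic*)},leftmargin=3.5em]
\item $a_j-a_{j-1}\ge1$ and $0\le a_j-c_j<1/(4A)$; also $c_L=a_L$.
\item $n_j\le m_j\le n_j+\dots+n_L$.
\item $G_{c_j}(W_j)=G_{c_j}(W_{j+1})$.
\end{enumerate}
Here \emph{class} $j$ consists of $n_j$ copies of $a_j$, the \emph{window} $W_j$ consists of the $m_j$ smallest values in classes $j,\dots,L$, and $W_{L+1}=\varnothing$.

Put $n=n_0+\dots+n_L$. In a \emph{ladder pair}, $H_r$ has the slopes $c_j$ with multiplicities $m_j-m_{j+1}$. The hull $H_w$ has the slopes $a_j$ with multiplicities $n_j$, the slope $1$ with multiplicity $8A(L+1)(An+1)$, and any finite list of further rational slopes in $(0,1)$.
\end{definition}

By (L3), $G(W_j)-G(W_{j+1})=c_j(m_j-m_{j+1})$. Hence the positive vertices of $H_r$ are the points $(m_j,G(W_j))$.

\begin{theorem}[Rigidity]\label{thm:rigid}
Every realization of a ladder pair contains sets $C_0,\dots,C_L$ and $Z_0,\dots,Z_L$ such that $C_j$ consists of $n_j$ items of value $a_j$, and $Z_j\subseteq C_j\cup\dots\cup C_L$ fits $R$ and has the multiset of values $W_j$.
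\end{theorem}
\begin{proof}
We show that $D$ is much larger than $R$, and then identify the classes from the top down.

A set attaining the vertex of $H_w$ at the end of slope $1$ contains $8A(L+1)$ disjoint groups of $An+1$ items, each item worth at least $1$. No group fits $R$, because $V^r(0)=G(W_0)\le An$. Hence $D>8A(L+1)R$. Choose a set $Z_j$ attaining the vertex $m_j$ of $H_r$, for each $j$. Then
\begin{equation}\label{eq:small}
 d(Z_0\cup\dots\cup Z_L)\le D/(8A).
\end{equation}

Assume inductively that the assertions hold for all indices above $j$, and that
\[
 F:=Z_{j+1}\cup\dots\cup Z_L=C_{j+1}\cup\dots\cup C_L .
\]
For $j=L$ this set is empty. Put $T=Z_j\setminus F$ and $Y=F\cup T$. The set $Y$ fits $D$, and $G_{a_j}(F)=V^w(a_j)$, so no item of $T$ is worth more than $a_j$. Each is worth at least $c_j$, since it lies in $Z_j$. Define
\[
 \Delta=\sum_{i\in T}(a_j-v_i)\ge0 .
\]
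Let $\psi(l)$ be the least value of $G_{a_j}$ on an $l$-subset of $F$. By (L1), $\psi(l+1)\ge\psi(l)+1$. Since $Z_j$ and $W_j$ have the same count and value,
\begin{equation}\label{eq:deficit}
 \Delta=G_{a_j}(Z_j\cap F)-\psi(m_j-n_j).
\end{equation}
As $|Z_j\cap F|=m_j-|T|$, it follows that
\begin{equation}\label{eq:count}
 n_j-|T|\le\Delta .
\end{equation}

Let $X$ attain the vertex $|F|+n_j$ of $H_w$, and put $p=|Y\setminus X|$. Items of $X$ are worth at least $a_j$, so only items outside $X$ contribute to $\Delta$. Thus $\Delta\le p(a_j-c_j)$, and \eqref{eq:count} gives
\[
 |X\setminus Y|=n_j-|T|+p\le2p .
\]
Delete from $X\cup Y$ the $\lceil|X\setminus Y|/(8A)\rceil$ largest items of $X\setminus Y$. What remains of $X\setminus Y$ has size at most $(1-1/(8A))D$, so the new set fits $D$ by \eqref{eq:small}. Compare it with $X$ at the price $a_{j-1}$, where $X$ is optimal. It gains $p$ items of net value at least $1/2$. It loses at most $p/(4A)+1$ items of net value at most $A$. Therefore $p/2\le p/4+A$. This gives $p\le4A$, and so $\Delta<1$.

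Feasibility of $Y$ at the same price gives
\[
 |T|(a_j-a_{j-1})-\Delta\le n_j(a_j-a_{j-1}),
\]
whence $|T|\le n_j$. By \eqref{eq:count}, $|T|=n_j$. Now \eqref{eq:deficit} compares two subsets of $F$ of equal count, one of which consists of the cheapest items. Distinct values in $F$ differ by at least $1$, so the difference is at least $1$ unless the two multisets of values agree. Hence they agree and $\Delta=0$. Taking $C_j=T$ completes the induction.
\end{proof}

In the other direction, only the smaller capacity needs attention.

\begin{lemma}[Completion]\label{lem:complete}
Take $n_j$ items of value $a_j$ for $0\le j\le L$. Suppose they have sizes, and there is a capacity $R$, such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item for each $j$, some set with values $W_j$ fits $R$;
\item no set of more than $m_0$ items fits $R$;
\item for each $j<L$, every set $X$ that fits $R$ has $G_{c_j}(X)\le G_{c_j}(W_j)$.
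\end{enumerate}
Then every ladder pair with these data is realizable.
\end{lemma}
\begin{proof}
We add one item of size $R+1$ for each remaining slope of $H_w$, with that slope as its value, and choose $D$ so that all items fit. This gives $H_w$. By (a), the function $V^r$ of the instance is at least the target function. By (c) they agree at $c_0,\dots,c_{L-1}$, and both vanish from $c_L$ on. The former is convex and the latter is affine between these prices, so they agree for $c\ge c_0$. By (b), the set with values $W_0$ stays optimal below $c_0$.
\end{proof}

\section{A size pattern that compares ratios}\label{sec:stage}
\subsection{The stages}
We build a ladder with $L=10\ell$ from $\ell\ge1$ consecutive \emph{stages}. Put $A=2\cdot5^{10\ell}$, fix an even integer $q\ge100A^2$, and set
\[
 k=2q^3,\qquad \Lambda=2q^5,\qquad g=q^3+2q .
\]
Within a stage we number the classes $0,\dots,10$. Class $10$ is class $0$ of the next stage, if there is one. Class $j$ has a nominal \emph{weight} $\sigma_j$ per item, and its \emph{mass} is $n_j\sigma_j$. Weights serve only to define the target; a realization may have any sizes. Table~\ref{tab:stage} gives the masses in terms of four integer parameters $N,u,z,t$.

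\begin{table}[htbp]
\centering\small
\caption{One stage. The symbol $9[m]$ denotes a part of class $9$ of mass $m$.}\label{tab:stage}
\begin{tabular}{@{}cllll@{}}\toprule
Class $j$ & Weight $\sigma_j$ & Mass & Window $W_j$ & Successors of $j$\\\midrule
0 & $1$ & $N$ & $0$ & $1,2$\\
1 & $q$ & $u$ & $1,2$ & $3,4$\\
2 & $2q$ & $b:=N-u$ & $2,3,4$ & $5,6$\\
3 & $q^2$ & $z$ & $3,4,5,6$ & $7,8$\\
4 & $2q^2$ & $x:=u-z$ & $4,5,6,7,8$ & $9$\\
5 & $q^3$ & $t$ & $5,6,7,8,\,9[x]$ & $9$\\
6 & $4q^3$ & $b-t$ & $6,7,8,\,9[x+t]$ & $9$\\
7 & $q^4$ & $z+k-\Lambda$ & $7,8,\,9[x+b]$ & $9$\\
8 & $k(q-1)$ & $\Lambda-k$ & $8,\,9[N+k-\Lambda]$ & $9$\\
9 & $\Lambda$ & $N+k$ & $9$ & $10$\\
10 & $q^6$ & $N+k$ & $10$ & \\\bottomrule
\end{tabular}
\end{table}

The parameters $N$ of the stages are determined by one integer $\nu\ge1$, the count of the last class:
\begin{equation}\label{eq:N}
 N_{\ell+1}=\nu,\qquad N_i=q^6N_{i+1}-k\quad(1\le i\le\ell).
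\end{equation}
The other parameters of a stage are \emph{admissible} if all masses are positive and
\[
 u\equiv z\equiv-k,\qquad t\equiv0\pmod\Lambda .
\]
Since $\Lambda$ divides $q^6$, the masses $b$ and $x$ are then multiples of $\Lambda$, and every class and part in the table has an integer count.

\emph{Step} $j$, for $0\le j\le9$, is the passage from $W_j$ to $W_{j+1}$. It replaces class $j$ by items of its successors. The mass is unchanged except at step $8$, where the $q+1$ items of class $8$ give way to one item of weight $\Lambda$. Accordingly put
\[
 \hat\sigma_8=\Lambda/(q+1),\qquad \hat\sigma_j=\sigma_j\quad(j\ne8),
\]
and give class $j$ the weight $\hat\sigma_j$ at step $j$. Every step then preserves total weight, and $\hat\sigma_j$ divides the weight of each successor of $j$.

\paragraph{Values and prices.}
The first stage starts with $a_0=2$. Put $a_j=a_{j-1}+1$ for $j\in\{1,3,5,7,9,10\}$. For $0\le j\le3$ put
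\[
 a_{2j+2}=a_j+r_j(a_{2j+1}-a_j),\qquad r_j=\frac{\sigma_{2j+2}-\sigma_j}{\sigma_{2j+1}-\sigma_j}.
\]
Here $r_0,r_1,r_2\in[2,5]$ and $r_3\in[3/2,2]$. By induction, consecutive values differ by at least $1$, because $(r_j-1)(j+1)\ge1$. Each value is at most five times the preceding one, so all values are at most $A$.

By construction, the point $(\hat\sigma_j,a_j)$ and the points $(\sigma_h,a_h)$ for the successors $h$ of $j$ lie on one line. Write this line as
\[
 a=c_j+\lambda_j\sigma .
\]
This defines the price $c_j$; the last class of the ladder has $c_L=a_L$. If $\tau_j$ is the weight of the first successor of $j$, then $\tau_j\ge q\hat\sigma_j/2$, so
\begin{equation}\label{eq:lambda}
 \frac1{\tau_j}\le\lambda_j\le\frac{2A}{\tau_j},\qquad
 0<a_j-c_j=\lambda_j\hat\sigma_j\le\frac{4A}q<\frac1{4A}.
\end{equation}

At step $j$, call class $j$ and its successors \emph{active}. Call the classes strictly between $j$ and its first successor \emph{inner}; they lie in both $W_j$ and $W_{j+1}$. The net value of an active item at price $c_j$ is $\lambda_j$ times its weight, which proves (L3). Each step replaces items by heavier ones, so the window counts decrease strictly. We have therefore defined a ladder. \emph{Its slopes $a_j$ and $c_j$ depend only on $\ell$ and $q$, and their multiplicities are affine functions of the parameters.}

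\subsection{The threshold}
For admissible $u,z$ define
\begin{equation}\label{eq:theta}
 \omega=\frac{z+q}u\in(0,1),\qquad
 \theta(u,z)=\frac g{k-q-\omega}\in\Bigl(\frac12,\frac34\Bigr).
\end{equation}

\begin{theorem}[Ratio threshold]\label{thm:stage}
Let stage $i$ have admissible parameters $N_i,u_i,z_i,t_i$, and put $\theta_i=\theta(u_i,z_i)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If a ladder pair with these data is realizable, then $t_i-u_i<\theta_iN_i$ for every $i$.
\item Fix all $u_i,z_i$ and let $\nu\to\infty$, with $t_i/N_i\to\varphi_i\in(1/2,\theta_i)$ for every $i$. For all sufficiently large $\nu$, every ladder pair with these data is realizable.
\end{enumerate}
\end{theorem}

The ratio arises as follows. Integrality at step $0$ lets class $1$ exceed its nominal size by almost one unit. Step $1$ can pass only the fraction $\omega$ of that surplus on to class $3$. Class $8$ creates a fixed discrepancy $k$, which the surplus partly offsets. The share of the remaining discrepancy that falls on class $5$ must be absorbed by integrality at steps $2$ and $5$.

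\begin{proof}[Proof of \textup{(a)}]
We combine four sets that cannot fit $R$. Take the sets of Theorem~\ref{thm:rigid}, fix a stage, and scale sizes so that $R=N$. Write $S_j=d(C_j)$. Suppose a set consists of the inner classes of step $j$ and of active items whose total weight exceeds that of the active items in $W_j$. It is better than $W_j$ at price $c_j$, so its size exceeds $N$. Whenever we take a given fraction of a group of items, we take the smallest ones; they have at most that fraction of the group's size.

\emph{Step $0$.} Take class $2$ and mass $u+1$ from class $0$. Since $S_0\le N$ and $S_1+S_2\le N$, we obtain
\begin{equation}\label{eq:f0}
 S_2>b-1,\qquad S_1<u+1 .
\end{equation}

\emph{Step $1$.} Take classes $2$ and $4$ and mass $z+q$ from class $1$. Then $S_2+S_4+\omega S_1>N$, so
\begin{equation}\label{eq:f1}
 N-S_4<S_2+\omega(u+1).
\end{equation}

\emph{Step $2$.} Take classes $3,4,5$ and mass $b-t+2q$ from class $2$. Comparing with $S_2+S_3+S_4\le N$ gives
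\begin{equation}\label{eq:f2}
 S_5>\frac{t-2q}b\,S_2 .
\end{equation}

\emph{Step $5$.} Put $I=S_6+S_7+S_8$ and $J=d(Z_5\cap C_9)$. The rest of class $9$ has mass
\[
 y:=N+k-x=b+z+k
\]
and size at most $N-J$. Take classes $6,7,8$, the set $Z_5\cap C_9$, mass $t$ from the rest of class $9$, and one item of class $5$. With $\beta=t/y\in(0,1)$ this gives
\[
 I+J+\beta(N-J)+\frac{q^3}t\,S_5>N .
\]
Averaging the sizes of $Z_4$ and $Z_5$ with coefficients $\beta$ and $1-\beta$ gives
$I+S_5+\beta S_4+(1-\beta)J\le N$. Hence
\begin{equation}\label{eq:f5}
 \Bigl(1-\frac{q^3}t\Bigr)S_5<\frac ty\,(N-S_4).
\end{equation}

Insert \eqref{eq:f1} and \eqref{eq:f2} in \eqref{eq:f5}, and multiply by $by/(tS_2)$. Using \eqref{eq:f0} and $(1-q^3/t)(1-2q/t)\ge1-g/t$, we find
\[
 \Bigl(1-\frac gt\Bigr)y<b+\omega(u+1)\frac b{b-1}\le b+z+q+\omega+\frac{u+1}{b-1}.
\]
Since $y=b+z+k<N$ and $t\le b-1$, it follows that $t(k-q-\omega)<gN+u+1$. Division by $k-q-\omega\ge2$ proves (a).
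\end{proof}

For (b) we need a test of optimality. In its statement, the weights of the following stages are multiplied by $q^6,q^{12},\dots$, so that all weights use the unit of the current stage.

\begin{lemma}[Gap test]\label{lem:gap}
Fix a step $j$ of a stage. Give sizes to all classes of the ladder, so that each item of a class after $j$ has size within a factor two of its weight. Let $Z$ fit $R$ and have values $W_j$ or $W_{j+1}$. Write $\sigma(i)$ for the weight of an active item $i$ at this step. If some $s\in[1/2,2]$ satisfies
\[
 \Gamma:=R-d(Z)+\sum_{\substack{i\in Z\\ \textup{active}}}\bigl(d_i-s\sigma(i)\bigr)_+
 +\sum_{\substack{i\notin Z\\ \textup{active}}}\bigl(s\sigma(i)-d_i\bigr)_+<s\hat\sigma_j,
\]
then $Z$ is optimal at price $c_j$ and capacity $R$.
\end{lemma}
\begin{proof}
We bound the possible gain and then round it down. Put $\pi_i=s(v_i-c_j)/\lambda_j$, which equals $s\sigma(i)$ for an active item. If $X$ fits $R$, then
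\begin{equation}\label{eq:reduced}
 \pi(X)-\pi(Z)\le R-d(Z)+\sum_{i\in Z\setminus X}(d_i-\pi_i)+\sum_{i\in X\setminus Z}(\pi_i-d_i).
\end{equation}
The term $R-d(Z)$ and the active items together contribute at most $\Gamma$. There are three kinds of inactive items, and we estimate them by \eqref{eq:lambda} and Table~\ref{tab:stage}.
\begin{itemize}
\item An item of a class before $j$ lies outside $Z$ and has $v_i-c_j\le-1/2$.
\item An inner item lies in $Z$ and has weight at most $4\tau_j/q$. Thus $v_i-c_j\ge1$ and $\lambda_jd_i/s\le32A/q\le1/2$.
\item An item of a class after the last successor lies outside $Z$ and has weight at least $q\tau_j/2$. Thus $v_i-c_j\le A$ and $\lambda_jd_i/s\ge q/8\ge A+1$.
\end{itemize}
So every inactive item that occurs in \eqref{eq:reduced} contributes at most $-s/(2\lambda_j)<-s\hat\sigma_j$. If one occurs, then $\pi(X)<\pi(Z)$. Otherwise $\pi(X)-\pi(Z)$ is an integer multiple of $s\hat\sigma_j$ and is less than $s\hat\sigma_j$, so it is not positive.
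\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stage}\textup{(b)}]
We choose sizes for which \eqref{eq:f0}--\eqref{eq:f2} are nearly tight. Fix a capacity $R>0$. In each stage measure sizes in the unit for which $R=N$, and write $\varphi$ for the limit of $t/N$.

\medskip\noindent\textbf{Sizes.}
For rational $\eta\in(0,1)$ put
\[
 \kappa=k-\eta q-\eta\,\frac{z+\eta q}u\in(k-q-1,\,k).
\]
The hypothesis $\varphi<\theta(u,z)$ says that $(k-q-\omega)\varphi-2q<q^3$. We can therefore fix $\eta$ close enough to $1$ that
\begin{equation}\label{eq:eta}
 0<\kappa\varphi-2\eta q<q^3 .
\end{equation}
Assign the total sizes
\begin{align*}
 S_0&=S_{10}=N, & S_1&=u+\eta, & S_2&=b-\eta,\\
 S_3&=\frac{z+\eta q}u\,S_1=z+k-\kappa, & S_4&=S_1-S_3, \\
 S_5&=\frac{t-2\eta q}b\,S_2, & S_6&=S_2-S_5 .
\end{align*}
Let $S_7+S_8=S_3$, divided in proportion to the two masses. Within each of these classes all items have the same size. Split class $9$ into a first part of mass $x$ and size $S_4$, and a second part of mass $y=b+z+k$ and size $S_2+S_3$. Sizes are equal within each part. A class shared by two stages receives total size $R$ in both, so the assignment is consistent.

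Call size divided by mass the \emph{rate} of a class or part. The second part of class $9$ has rate
\[
 \gamma=1-\frac{\kappa+\eta}y\longrightarrow1 .
\]
The first part has a fixed rate below $1$, since
\begin{equation}\label{eq:first}
 0<x-S_4=k-\kappa-\eta<q+1 .
\end{equation}
We have $u,z,x\ge q^5$, and the ratio of the units of consecutive stages tends to $q^6$. Hence for large $\nu$ all sizes are within a factor two of the weights, as Lemma~\ref{lem:gap} requires.

\medskip\noindent\textbf{Feasibility.}
Let $Z_j$ have values $W_j$, using the first part of class $9$ before the second. The sets $Z_0,\dots,Z_5,Z_9,Z_{10}$ fill $R$ exactly. The other three leave the following room:
\begin{align*}
 R-d(Z_6)&=S_5-\gamma t\longrightarrow\kappa\varphi-2\eta q\in(0,q^3),\\
 R-d(Z_7)&=S_2-\gamma b\longrightarrow\kappa\in(0,k),\\
 R-d(Z_8)&=\gamma\Lambda-S_8\longrightarrow k-(k-\kappa)\frac{\Lambda-k}z\in(\kappa,k).
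\end{align*}
So all windows fit for large $\nu$. Classes $5,6,7$ then have rates above $\gamma$. For class $5$ this follows from the first line. Class $6$ has rate at least $1-\eta/b$, and $y/b\to1$. Class $7$ has rate $S_3/z>1$. The third line also shows that each item of class $8$ has size below $\gamma\hat\sigma_8$.

\medskip\noindent\textbf{Optimality.}
Apply Lemma~\ref{lem:gap} with the following choices.
\begin{center}\small
\begin{tabular}{@{}cllll@{}}\toprule
Step $j$ & $Z$ & $s$ & $\Gamma$ for large $\nu$ & $\hat\sigma_j$\\\midrule
0 & $Z_0$ & $1$ & $\eta$ & $1$\\
1 & $Z_1$ & $S_1/u$ & $s\eta q$ & $q$\\
2 & $Z_2$ & $S_2/b$ & $2s\eta q$ & $2q$\\
3 & $Z_3$ & $S_3/z$ & $0$ & $q^2$\\
4 & $Z_4$ & $\gamma$ & $sx-S_4$ & $2q^2$\\
5 & $Z_6$ & $\gamma$ & $R-d(Z_6)$ & $q^3$\\
6 & $Z_7$ & $\gamma$ & $R-d(Z_7)$ & $4q^3$\\
7 & $Z_8$ & $\gamma$ & $R-d(Z_8)$ & $q^4$\\
8 & $Z_8$ & $\gamma$ & $R-d(Z_8)$ & $\Lambda/(q+1)$\\
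9 & $Z_9$ & $N/(N+k)$ & $S_2+S_3-sy=sx-S_4$ & $\Lambda$\\\bottomrule
\end{tabular}
\end{center}
In the first four rows $\Gamma<s\hat\sigma_j$ because $\eta<1$. In the other rows $s\to1$, and the limit of $\Gamma$ is below $\hat\sigma_j$ by \eqref{eq:first} and the three limits above. This proves condition (c) of Lemma~\ref{lem:complete}. Finally, class $0$ of the first stage consists of the smallest items and fills $R$, which is condition (b) of that lemma.
\end{proof}

\subsection{Exchange closure is not sufficient}
The next corollary refers to the conditions (EC1)--(EC5) of \cite[Definition~3.2]{CK}. It is not used later.

\begin{corollary}\label{cor:ec}
Every ladder pair built from stages has a globally coherent EC witness. Some of these pairs are not realizable.
\end{corollary}
\begin{proof}
We use one item for each slope of $H_w$, with that slope as its value, and label all items short. The labels are permitted because both hulls have first slope $a_L$. Attain the vertices of $H_w$ by the most valuable items, and those of $H_r$ by sets $Z_j$ with values $W_j$. Within each attaining set for $H_w$, declare feasible the singletons and the subsets that lie in some $Z_j$. Overlaps are the actual intersections.

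Every set of items obeys the bound given by $H_w$. This yields dominance, (EC5) and the larger bounds in (EC1). Condition (EC3) is immediate, and (EC4) is vacuous. It remains to show that each $X\subseteq Z_j$ obeys the bound given by $H_r$, or equivalently that $G_c(X)\le V^r(c)$ for all $c\ge0$. This is clear for $c\ge a_L$. Otherwise let $h\ge j$ be least with $a_h>c$. The values in $W_j$ that exceed $c$ form a submultiset of $W_h$, so $G_c(X)\le G_c(W_h)\le V^r(c)$.

For the second assertion take one stage, fix $u$ and $z$, put $t=b-\Lambda$, and let $\nu$ be large. Since $t/N\to1$ and $\theta<3/4$, Theorem~\ref{thm:stage}(a) excludes a realization.
\end{proof}

\section{Universality and undecidability}\label{sec:universal}
We use the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{DPR,Mat}: every recursively enumerable set $U\subseteq\NN^p$ is the projection, on the first $p$ coordinates, of the set of zeros in natural numbers of an integer polynomial. By naming intermediate products, the polynomial equation can be replaced by finitely many linear equations and equations of the form $\xi''=\xi\xi'$ between variables.

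\begin{theorem}[Universality]\label{thm:universal}
For every recursively enumerable $U\subseteq\NN^p$ there are an integer $B$ and a rational affine subspace $\cA\subseteq\mathbb Q^{2B}$ such that
\[
 U=\{(\mu^w_1,\dots,\mu^w_p):\mu\in\cR_B\cap\cA\}.
\]
For $p=1$, one absolute constant $B=B_0$ serves all sets $U$, and the systems of equations defining the subspaces differ only in one right-hand side.
\end{theorem}
\begin{proof}
We use two stages to compare two products, and two comparisons to impose one multiplication. Write $U$ as above, with at least one product equation. Let $\ell$ be four times the number of product equations, and choose $q$ as in Section~\ref{sec:stage}.

\medskip\noindent\textbf{(A) Inputs to a stage.} Put
\[
 z^-=2\Lambda-k,\qquad u^-=z^+=z^-+(k-q)\Lambda,\qquad u^+=u^-+\Lambda .
\]
In the expression
\[
 \theta(u,z)=\frac{gu}{(k-q)u-(z+q)}
\]
the pairs $(u^-,z^-)$ and $(u^+,z^+)$ give the same denominator. Their thresholds therefore satisfy $\theta^-<\theta^+$. A stage with \emph{input} $(X,Y)\in\NN^2$ has parameters $u,z$ defined by
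\begin{equation}\label{eq:input}
 (u,\,z+q)=(\Lambda^2X+1)\,(u^+,\,z^++q)+\Lambda Y\,(u^-,\,z^-+q).
\end{equation}
Then $u\equiv z\equiv-k\pmod\Lambda$ and $u>z\ge z^+$, as admissibility requires. Since the two denominators agree,
\[
 \theta(u,z)=\theta^-+(\theta^+-\theta^-)\,\frac{\Lambda^2X+1}{\Lambda^2X+1+\Lambda Y}.
\]

\medskip\noindent\textbf{(B) Products.} Let stages $i$ and $i'$ have inputs $(X,Y)$ and $(X',Y')$. The last formula shows that $\theta_i+\theta_{i'}>\theta^-+\theta^+$ exactly when $(\Lambda^2X+1)(\Lambda^2X'+1)>\Lambda^2YY'$. The inputs are integers, so
\begin{equation}\label{eq:compare}
 \theta_i+\theta_{i'}>\theta^-+\theta^+
 \quad\Longleftrightarrow\quad
 YY'\le\Lambda^2XX'+X+X'.
\end{equation}
To each equation $\xi''=\xi\xi'$ assign two pairs of stages, with
\[
 (X,X';Y,Y')=(\xi'',0;\ \xi,\xi')
 \qquad\text{and}\qquad
 (X,X';Y,Y')=(\xi,\xi';\ \Lambda^2\xi''+\xi+\xi',\,1).
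\]
For the first pair \eqref{eq:compare} says $\xi\xi'\le\xi''$. For the second it says $\xi''\le\xi\xi'$.

\medskip\noindent\textbf{(C) A linear system.} Put $Q_i=q^{6(\ell+1-i)}$. By \eqref{eq:N}, $N_i$ equals $Q_i\nu$ minus a positive constant. Introduce natural variables $\nu,f_1,\dots,f_\ell$, and define
\[
 t_i=Q_if_i+u_i+k ,
\]
a positive multiple of $\Lambda$. Let $\mathcal S$ consist of the original linear equations and the conditions
\[
 \nu\ge1,\qquad t_i<N_i-u_i\ \text{ for each stage},\qquad
 f_i+f_{i'}\ge(\theta^-+\theta^+)\nu\ \text{ for each pair of stages}.
\]
This system is linear, and each of its natural solutions gives admissible parameters.

Suppose a ladder pair arising from such a solution is realizable. Theorem~\ref{thm:stage}(a) gives $Q_if_i<\theta_iN_i<\theta_iQ_i\nu$. Hence $\theta_i+\theta_{i'}>\theta^-+\theta^+$ for every pair of stages, and all product equations hold.

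Conversely, take a solution of the original system. Both sides of \eqref{eq:compare} hold for each pair of stages, so there are $\varphi_i\in(1/2,\theta_i)$ with $\varphi_i+\varphi_{i'}\ge\theta^-+\theta^+$. Put $f_i=\lceil\varphi_i\nu\rceil$. Then $t_i/N_i\to\varphi_i<1$. For large $\nu$ we obtain a solution of $\mathcal S$ whose ladder pairs are realizable, by Theorem~\ref{thm:stage}(b).

\medskip\noindent\textbf{(D) The subspace.} Clear denominators and add slack variables, so that $\mathcal S$ becomes a system of equations in natural variables $\xi_1,\dots,\xi_m$. The first $p$ variables are the arguments of $U$. Let $K>m$ be a common denominator of all $a_j$ and $c_j$. As the further slopes of $H_w$ in Definition~\ref{def:ladder}, take $s/K$ with multiplicity $\xi_s$ for $1\le s\le m$. Multiply all slopes by $K$, which does not affect realizability.

The slopes now lie in $\{1,\dots,B\}$ with $B=KA$. The multiplicity vector is an affine function of $\xi$, and $\mu^w_s=\xi_s$ for $s\le m$. Let $\cA$ be the image of the rational solution set of $\mathcal S$. A point of $\cA\cap\NN^{2B}$ comes from a natural solution, because the $\xi_s$ are among its coordinates. Part (C) now gives the asserted equality.

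For the last statement, apply the result to the set of pairs $(n,e)$ such that the Turing machine with index $e$ halts on input $n$. Then add the equation $\mu^w_2=e$.
\end{proof}

\begin{corollary}[Linear tests]\label{cor:tests}
Let $B\ge B_0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Validity of linear tests on $\cR_B$ is complete for the co-recursively enumerable sets. In particular, no sound effective proof system derives all valid tests.
\item No computable function of an invalid test bounds the terminal counts of its smallest counterexample.
\item The set $\cR_B$ is not definable in Presburger arithmetic. In particular, no finite Boolean combination of linear inequalities and congruences characterizes it.
\end{enumerate}
\end{corollary}
\begin{proof}
We use the subspace $\cA$ constructed for the halting relation, with all multiplicities above $B_0$ set to zero. The test
\[
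 \mu\in\cA,\quad\mu^w_1=n,\quad\mu^w_2=e\qquad\Longrightarrow\qquad\mu^w_1\le n-1
\]
is valid exactly when machine $e$ does not halt on $n$. Invalid tests can be enumerated by enumerating instances. This proves (i). A bound as in (ii) would reduce validity to realizability of finitely many given pairs, which is decidable \cite[Theorem~6.3]{CK}. A definition as in (iii) would turn validity into a sentence of Presburger arithmetic, which is a decidable theory.
\end{proof}

The next statement places no restriction on the instances or their slopes.

\begin{corollary}[Linear equations in optimal values]\label{cor:equations}
There are a finite set $P$ of rational prices and a rational matrix $M$ for which the following problem is undecidable. Given a rational vector $\mathbf y$, is there a knapsack instance with two capacities such that
\[
 M\cdot\bigl(V^w(c),V^r(c)\bigr)_{c\in P}=\mathbf y\,?
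\]
\end{corollary}
\begin{proof}
We force integer slopes by equations. Let $P=\{0,\frac12,1,\dots,B_0+1\}$. Require $V^\alpha(B_0)=0$ and $2V^\alpha(s-\frac12)=V^\alpha(s-1)+V^\alpha(s)$ for $1\le s\le B_0$. By \eqref{eq:envelope}, these equations hold exactly when all slopes lie in $\{1,\dots,B_0\}$. In that case $\mu^\alpha_s=V^\alpha(s-1)-2V^\alpha(s)+V^\alpha(s+1)$. Substitute these expressions in the hypothesis of the test above. Only the right-hand side depends on $n$ and $e$.
\end{proof}

\begin{remark}
The realizations constructed in Theorem~\ref{thm:universal} have integer values at most $B$, and all their items fit $D$ together. Corollary~\ref{cor:equations} therefore remains true for instances with values in $\{1,\dots,B_0\}$ in which only one capacity binds.
\end{remark}

\quantifierbox{The slope bound, the prices and the matrix are fixed. The unknowns are the number of items, their values and sizes, and the capacities. The undecidable question is whether a linear family contains some realizable pair.}

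\section{Where a linear description survives}\label{sec:hull}
We now show that the hypotheses in Corollary~\ref{cor:tests} are necessary. For real $\mu\ge0$ define $V^\alpha(c)=\sum_s\mu^\alpha_s(s-c)_+$ and $\Phi=V^w-V^r$. For integers $1\le c<e\le B+1$ put
\[
 T_{c,e}(\mu)=V^w(e)+(e-c)\,\Phi(c-1)-(e-c+1)\,\Phi(c).
\]
Let $\cC_B$ be the cone of all $\mu\ge0$ on which every $T_{c,e}$ is nonnegative.

\begin{lemma}[Necessity up to a bounded error]\label{lem:necessary}
Every $\mu\in\cR_B$ satisfies $T_{c,e}(\mu)\ge-2B(B+1)$.
\end{lemma}
\begin{proof}
We pass to the fractional problem, in which the two optima are nested. Let $\tilde V^\alpha(p)$ be the optimum at price $p$ when items may be taken in fractions, and put $\tilde\Phi=\tilde V^w-\tilde V^r$. Taking profitable items in decreasing order of $(v_i-p)/d_i$ gives optimal vectors $\chi^r\le\chi^w$, each with at most one fractional entry. All values are at most $B$, so $0\le\tilde V^\alpha-V^\alpha\le B$.

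The functions $\tilde V^\alpha$ are continuous and piecewise linear, with derivative $-\sum_i\chi^\alpha_i$ away from their breakpoints. The vector $\chi^w-\chi^r$ is fractionally feasible for $D$. Hence, away from breakpoints,
\[
 \tilde\Phi(p)+(e-p)\tilde\Phi'(p)=\sum_i(\chi^w_i-\chi^r_i)(v_i-e)\le\tilde V^w(e).
\]
It follows that $(\tilde\Phi(p)-\tilde V^w(e))/(e-p)$ is nonincreasing for $0\le p<e$. Comparing $p=c-1$ with $p=c$ gives $T_{c,e}\ge0$ for the fractional optima. Returning to the integer optima lowers $T_{c,e}$ by at most $2(e-c+1)B$.
\end{proof}

Some error is needed. The items $(2,3),(1,1),(1,1)$, written as (value, size), have $T_{1,2}=-2$ at $D=3$ and $R=2$.

For positive integers $n_i$ and positive values $a_i$, $1\le i\le h$, the functions
\begin{equation}\label{eq:summax}
 V^w(p)=\sum_in_i(a_i-p)_+,\qquad V^r(p)=\max_in_i(a_i-p)_+
\end{equation}
are realized by $n_i$ items of value $a_i$ and size $1/n_i$, with $R=1$ and $D=h+1$. Call a rational vector $\mu\ge0$ \emph{elementary} if it has the form \eqref{eq:summax} with positive rational $n_i$, or if $\mu^r=0$. Every multiple of an elementary vector that clears these denominators is realizable; when $\mu^r=0$, take $R=0$.

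\begin{lemma}[Decomposition]\label{lem:decompose}
Every rational $\mu\in\cC_B$ is a finite sum of elementary vectors.
\end{lemma}
\begin{proof}
We represent $V^r$ by a moving interval of slopes of $H_w$, and decompose its motion into paths. Regard $H_w$ and $H_r$ as piecewise linear functions of a real count. Let $n_c$ and $m_c$ be their total multiplicities of slopes at least $c$. Then $\Phi(c-1)-\Phi(c)=n_c-m_c$.

\emph{Intervals.} Starting from $\Phi(B)=0$, the inequalities $T_{c,B+1}\ge0$ give $\Phi\ge0$ and $n_c\ge m_c$. The inequality $T_{c,e}\ge0$ can be written
\[
 H_w(n_c)-H_r(m_c)-e(n_c-m_c)\le V^w(e),
\]
and this also holds for $e=c$. Choose $e\in\{c,\dots,B+1\}$ to be the slope of a supporting line of $H_w$ at $n_c-m_c$. This gives the first inequality in
\[
 H_w(n_c)-H_w(n_c-m_c)\le H_r(m_c)\le H_w(m_c).
\]
The second follows from $\Phi\ge0$, applied at a supporting slope of $H_w$ at $m_c$.

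Let $s_c\ge0$ be least with $H_w(s_c+m_c)-H_w(s_c)\le H_r(m_c)$. By the last display and continuity, equality holds and $s_c\le n_c-m_c$. The number $s_c$ is rational. On $I_c=[s_c,s_c+m_c)$ the slopes of $H_w$ are at least $c$. Thus
\[
 H_w(s_c+m_{c+1})-H_w(s_c)\le H_r(m_c)-c(m_c-m_{c+1})=H_r(m_{c+1}),
\]
so $s_{c+1}\le s_c$. Both endpoints of $I_c$ therefore move weakly to the left as $c$ grows, and $I_{B+1}$ is empty.

\emph{Pieces.} Cut $\bigcup_cI_c$ at all interval endpoints and all vertices of $H_w$. Each piece has a length $l$ and a slope $a$. It lies in $I_c$ exactly when $c^-<c\le c^+$, for some integers $0\le c^-<c^+\le a$. For $p\in[c-1,c]$, the value $V^r(p)$ is the sum of $l(a-p)$ over the pieces in $I_c$. Continuity at $c$ gives
\begin{equation}\label{eq:balance}
 \sum_{\text{pieces with }c^+=c}l(a-c)=\sum_{\text{pieces with }c^-=c}l(a-c)\qquad(1\le c\le B).
\end{equation}
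A piece with $c^-=c$ lies to the left of $I_c$. Its slope is therefore at least that of every piece with $c^+=c$.

\emph{Paths.} Choose a piece of positive length with least $c^-$. By \eqref{eq:balance} it has $c^-=0$. While the current piece has $a>c^+$, equation \eqref{eq:balance} supplies a next piece of positive length that starts at $c^+$. We obtain a path with nondecreasing slopes $a_i$, ending in a piece with $a=c^+$. Choose positive rational amounts $\epsilon_i$ along it with
\[
 \epsilon_i(a_i-c_i^+)=\epsilon_{i+1}(a_{i+1}-c_i^+),
\]
scaled so that none exceeds the length of its piece and one equals it. The $\epsilon_i$ are nonincreasing. The function equal to $\epsilon_i(a_i-p)$ on $[c_i^-,c_i^+]$, and to zero after the last piece, is thus continuous and convex. It equals $\max_i\epsilon_i(a_i-p)_+$ for $p\ge0$, and its breakpoints lie in $\{1,\dots,B\}$. Hence the path defines an elementary vector.

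Subtract these amounts from the lengths. This preserves \eqref{eq:balance} and removes a piece, so repetition exhausts all pieces. The resulting vectors account for all of $\mu^r$ and for at most $\mu^w$. What is left has $\mu^r=0$ and is elementary.
\end{proof}

\begin{theorem}[The convex hull]\label{thm:hull}
For every $B$ there is a finite set $F_B\subseteq\cR_B$ with
\[
 \overline{\conv}\,\cR_B=\conv F_B+\cC_B .
\]
A linear form is bounded below on $\cR_B$ if and only if it is a nonnegative combination of the coordinates and the forms $T_{c,e}$. For each fixed $B$, validity of linear tests with empty hypothesis is decidable.
\end{theorem}
\begin{proof}
We apply Dickson's lemma: every subset of $\NN^m$ has finitely many coordinatewise minimal elements. By Lemma~\ref{lem:necessary}, the map
\[
 \mu\longmapsto\Bigl(\mu,\ \bigl(T_{c,e}(\mu)+2B(B+1)\bigr)_{c,e}\Bigr)
\]
sends $\cR_B$ into such a space. Let $F_B$ consist of the vectors with minimal image. Every $\mu\in\cR_B$ has an image above that of some $\mu'\in F_B$, and then $\mu-\mu'\in\cC_B$. This proves one inclusion.

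The ray through an elementary vector lies in $\overline{\conv}\,\cR_B$, so that vector is a recession direction. By Lemma~\ref{lem:decompose}, so is every element of the rational cone $\cC_B$. This proves the other inclusion. The second assertion is Farkas' lemma. For the third, an affine inequality is valid exactly when it holds on $F_B$ and its linear part has the correct sign on $\cC_B$.
\end{proof}

\section{Where does undecidability begin?}\label{sec:open}
For a fixed large slope bound, Corollary~\ref{cor:tests} and Theorem~\ref{thm:hull} separate tests with hypotheses from tests without them. Three boundaries remain to be located.

\begin{question}
Can a set $F_B$ be computed from $B$? Equivalently, is validity of an affine inequality on $\cR_B$ decidable when $B$ is part of the input?
\end{question}
By Theorem~\ref{thm:hull}, a linear program of size polynomial in $B$ decides whether some constant term makes the inequality valid. Only the best constant is at issue.

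\begin{question}
What is the least $B$ for which $\cR_B$ is not definable in Presburger arithmetic?
\end{question}
The boxes enumerated in \cite{CK} have slopes at most six, but their terminal counts are at most four. The nonlinear threshold found here appears at large counts.

\begin{question}
Is it decidable whether some positive integer multiple of a given multiplicity vector is realizable?
\end{question}
This is the case of a section by a line through the origin. Our construction uses an affine subspace of higher dimension, since the unknowns of the Diophantine system are stored as multiplicities.

\end{document}
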